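# How many Markov parameters determine a discrete-time linear switched system?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hankel-matrix algorithm recovers a discrete-time linear switched system with $D$ modes and dimension at most $n$ from $\Theta(D^{2n})$ Markov parameters. We study how far this can be reduced when the data are exact and the experiments are fixed in advance. We consider three costs: the number of Markov parameters, the number of experiments and, for systems with zero initial state, the duration of a single experiment. For every fixed $D\ge2$, the lower and upper exponential growth rates of each cost lie strictly between $D$ and $D^2$. As $D\to\infty$, they equal $D^2-2+O(1/D)$. Thus the Hankel-matrix uses exponentially more data than necessary, although no selection of its own entries saves more than a constant factor. The upper bounds are probabilistic existence results, and they assume neither stability nor invertibility of the modes.

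## 1 Introduction

This paper concerns the amount of data needed to realize a discrete-time linear switched system (DTLSS). Petreczky, Bako and van Schuppen [1, Theorem 6] showed that if a DTLSS has dimension at most $n$, then a minimal realization of its input-output map $f$ can be computed from a finite Hankel-matrix $H_{f,n-1,n}$. This matrix contains one combined Markov parameter for each sequence of at most $2n-1$ modes.

**Experiment design.** Suppose that the bound $n$ is our only knowledge of the system matrices, and that all inputs are chosen before any output is seen.

- How many Markov parameters, or how many experiments, determine the input-output map?
- If the system starts at rest and only one experiment is allowed, how long must it be?

**Motivation.** A remark in [1] points out that filling the Hankel-matrix takes exponentially many experiments, and suggests using one switching sequence instead. With $D$ modes, the Hankel-matrix gives an upper bound of order $D^{2n}$ on the number of experiments. A system that responds to just one secret switching sequence, Moore's combination lock [4], gives a lower bound of order $D^n$. We know of no better exponential bounds in the literature for general DTLSSs.

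**Contribution of the paper.** We improve both bounds by exponential factors for every $D\ge2$. For large $D$, the new bounds on the base of the exponential agree up to $O(1/D)$, at the value $D^2-2$. The same bounds hold for the duration of a single experiment when the initial state is zero.

The main step is a structural result. If two systems first differ on a very long switching sequence, then either that sequence belongs to a small set, or the systems also differ on exponentially many sequences of similar length. This holds regardless of cancellations in the matrix products.

**Related work.** Petreczky and Bako [2] construct finite identifying inputs for reversible DTLSSs, using either a realization or a known way of undoing inputs. They also give infinite inputs that identify stable DTLSSs asymptotically. Both constructions recover the whole finite Hankel-matrix. Universal inputs for linear systems are studied in [3].

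Experiments on finite automata go back to [4]; see [5], and [6] for testing against a known automaton. Weighted automata can be learned in polynomial time if counterexamples are supplied [7]. Quasi-polynomial test sets exist if matrices may be substituted for the letters [8]. Neither resource is available here.

Several ideas are borrowed. Choosing a test set at random for an algebraic family follows [9], and we use the counting theorem of [10]. The dimension count for generic inputs is in the spirit of [11]. Recovering a labelled path from a walk on it, with folds as the obstruction, is studied in other settings in [12, 13]. The abundance of unbordered words is due to [14].

**Outline.** §2 recalls the linear case, and §3 defines the systems and the costs. §4 states the main results. §5 develops the tools on formal power series. The proofs are given in §6 and Appendix A.

**Notation.** Let $Q=\{1,\dots,D\}$, and let $Q^*$ be the set of words over $Q$. The length of $w$ is $|w|$. For $w=w_1\cdots w_\ell$ we write $w_{i|j}=w_i\cdots w_j$, which is empty if $i>j$. Such words are the *factors* of $w$. A *border* is a nonempty proper prefix that is also a suffix. For matrices $A_q$, $q\in Q$, put $A_w=A_{w_\ell}\cdots A_{w_1}$. Unit vectors are denoted by $e_j$, and $[i,j]$ is an interval of integers.

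## 2 Experiments for linear systems

For comparison, consider $x_{t+1}=Ax_t+Bu_t$, $y_t=Cx_t$, with $m$ inputs and dimension at most $n$. The matrices $CA^k[x_0,\ B]$ with $k\le 2n-1$ determine the input-output map. They can be measured by one experiment with zero input and $m$ impulse experiments.

Here there is only one Markov parameter of each length. With several modes there are exponentially many, and a few long ones may do the work of many short ones.

## 3 Linear switched systems

**Definition 1.** A DTLSS of dimension $n$ is a system
$$x_{t+1}=A_{q_t}x_t+B_{q_t}u_t,\qquad y_t=C_{q_t}x_t,$$
with fixed initial state $x_0\in\mathbb R^n$, where $q_t\in Q$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. An *experiment* of duration $T$ applies an input $(q_0,u_0)\cdots(q_{T-1},u_{T-1})$ from $x_0$ and records $y_0,\dots,y_{T-1}$. The *input-output map* $f$ assigns to each input its last output.

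By [1, Lemma 1], $f$ determines and is determined by the *combined Markov parameters*
$$M^f(v)=\begin{bmatrix}C_1\\ \vdots\\ C_D\end{bmatrix}A_v\,[\,x_0,\ B_1,\ \dots,\ B_D\,],\qquad v\in Q^*. \tag{1}$$

**Definition 2 (Costs).** Fix $D\ge2$ and $m,p\ge1$. A collection of measurements *identifies* a class of DTLSSs if any two members that give the same results have the same input-output map.

- $P(n)$ is the least number of combined Markov parameters that identify the DTLSSs of dimension at most $n$.
- $E(n)$ is the least number of experiments, of any durations, that identify this class.
- $T(n)$ is the least duration of one experiment that identifies the DTLSSs of dimension at most $n$ with $x_0=0$.

## 4 Main results

**Theorem 1 (Growth rates).** *Let $X$ be any of $P,E,T$, and put*
$$\underline\gamma=\liminf_{n\to\infty}X(n)^{1/n},\qquad \overline\gamma=\limsup_{n\to\infty}X(n)^{1/n}.$$

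1. *For every $D\ge2$, we have $D<\underline\gamma\le\overline\gamma<D^2$.*
2. *There are absolute constants $C$ and $D_0$ such that, for $D\ge D_0$,*
$$D^2-2-\frac{25}{D}\ \le\ \underline\gamma\ \le\ \overline\gamma\ \le\ D^2-2+\frac CD .$$

The proof is given in §6. The saving cannot be obtained by discarding entries of $H_{f,n-1,n}$, as the next example shows.

**Example 1.** Write an arbitrary word of length $2n-1$ as
$$v=a_1\cdots a_{n-1}\,q\,b_{n-1}\cdots b_1 .$$
Take the graph on $[0,n-1]$ with arcs $i-1\to i$ labelled $a_i$, arcs $i\to i-1$ labelled $b_i$, and a loop at $n-1$ labelled $q$. Let the matrix of each mode be the adjacency matrix of the arcs with that label. Start at vertex $0$, observe vertex $0$, and set the input matrices to zero.

Deleting the loop changes $M^f(v)$, and it changes no other parameter of length at most $2n-1$. Hence an identifying set of parameters taken from $H_{f,n-1,n}$ must contain all $D^{2n-1}$ parameters of length $2n-1$.

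**Remark 1.** The example also suggests the constant $2$. The two systems still differ if $a_i$ is replaced in $v$ by $a_ib_ia_i$, or $b_i$ by $b_ia_ib_i$. There are about $2n$ places for such a detour, and each detour makes a word $D^2$ times less likely under random switching. This suggests the base $D^2(1+D^{-2})^{-2}\approx D^2-2$. The proof shows that every pair of systems either offers such a gain or is distinguished by a small fixed set of words.

A single experiment is obtained from a set of Markov parameters as follows.

**Procedure 1 (Single experiment).** Suppose that the parameters $M^f(v)$, $v\in W$, identify the DTLSSs of dimension at most $n$. Let $z$ be the concatenation of all words $q_0vq$ with $v\in W$ and $q_0,q\in Q$. Put $r=2D(n^2+nm+np)$. Apply the switching sequence $z^{r+1}$, together with independent standard Gaussian continuous inputs.

We show in §6 that, with probability one, this experiment identifies the whole class of DTLSSs of dimension at most $n$ with $x_0=0$.

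## 5 Formal power series

A *series* is a map $F:Q^*\to\mathbb R$. It has *rank at most $n$* if $F(v)=cA_vx_0$ for some representation of dimension at most $n$. In a minimal representation, the vectors $A_vx_0$ with $|v|<n$ span the state-space [1, 15]. A set $W$ of words is *$n$-separating* if any two distinct series of rank at most $n$ differ on $W$.

**Theorem 2.** *For every $D\ge2$ there is $\beta_D<D^2$ such that, for all large $n$, there is an $n$-separating set of at most $\beta_D^n$ words, each of length at most $3n$. As $D\to\infty$, one can take $\beta_D=D^2-2+O(1/D)$.*

The proof uses four lemmas, which are proved in Appendix A. For a series $h$, put
$$\mu(h)=\sum_{|v|\le3n,\ h(v)\ne0}D^{-|v|}.$$

**Lemma 1 (Sampling).** *Fix $D$. Let $W_0\subseteq Q^*$ and $0<\mu_0\le1$. Suppose that every nonzero difference $h$ of two series of rank at most $n$ either is nonzero somewhere on $W_0$ or satisfies $\mu(h)\ge\mu_0$. Then $W_0$ can be made $n$-separating by adding $O(n^4/\mu_0)$ words of length at most $3n$.*

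**Levels.** Fix distinct series $F,G$ of rank at most $n$, with minimal representations on $V_F$ and $V_G$. Represent $h=F-G$ as $h(v)=cA_vx_0$ on $V_F\oplus V_G$. Fix a shortest word $w$ with $h(w)\ne0$, and let $\ell=|w|$. Define
$$x_i=A_{w_{1|i}}x_0,\qquad c_i=cA_{w_{i+1|\ell}},$$
$$R_i=\operatorname{Span}\{A_vx_0:|v|\le i\},\qquad O_j=\operatorname{Span}\{cA_v:|v|\le j\}.$$
Spaces with negative index are zero.

We have $O_jR_i=0$ for $i+j<\ell$, whereas $c_ix_i=h(w)\neq0$. Hence $x_i\in R_i\setminus R_{i-1}$ and $c_i\in O_{\ell-i}\setminus O_{\ell-i-1}$. It follows that
$$0\le\sum_{i=0}^{\ell}\bigl(\dim (R_i/R_{i-1})-1\bigr)\le 2n-\ell-1, \tag{2}$$
and the same holds for the spaces $O_j$. In particular, $\ell<2n$.

A *level* $i\in[0,\ell]$ is *thin* if $R_i/R_{i-1}$ and $O_{\ell-i}/O_{\ell-i-1}$ both have dimension one. Otherwise it is *thick*. At a thin level, expanding along $x_i$ and $c_i$ gives
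$$h(w)\,(\varphi y)=(\varphi x_i)(c_iy)\qquad(y\in R_i,\ \varphi\in O_{\ell-i}). \tag{3}$$

The $i$th letter is *loose* if levels $i-1$ and $i$ are thin and $c_iA_qx_{i-1}\ne0$ for some $q\ne w_i$. If both levels are thin and the letter is not loose, then
$$A_qR_{i-1}\subseteq R_{i-1}\qquad(q\ne w_i). \tag{4}$$

For $i<\ell$, let $d_i$ be the least $d\ge0$ such that $A_qx_i\notin R_{i-d}$ for some $q\ne w_{i+1}$. Put $d_i=\infty$ if there is no such $d$. Thus
$$A_qx_i\in R_{i+1-d_i}\qquad(q\ne w_{i+1}). \tag{5}$$
If levels $i$ and $i+1$ are thin, then $d_i=0$ exactly when letter $i+1$ is loose.

**Windows.** Fix integers $\kappa\ge1$, $L>\kappa$, $K\ge4\kappa L$, and a real number $\eta$ with
$$12\kappa D^{\kappa-L}\le\eta<1. \tag{6}$$
The *left windows* are the intervals $[rK,(r+1)K]$, $r=0,1,\dots$, contained in $[0,\ell/2]$. The *right windows* are their images under $i\mapsto\ell-i$. The word of a window $[s,s']$ is $w_{s+1|s'}$.

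A window is *repetitive* if its word has a factor of length $L$ with a period at most $\kappa$. It is *regular* if it is not repetitive, all its levels are thin, and none of its letters is loose.

Reversing all words and transposing the representations exchanges left and right windows. It preserves thinness, looseness and regularity. We call this operation *reversal*.

**Lemma 2 (Reduction).** *There is a set $W_1$ of at most $(2n+2)2^{-\eta n}D^{2n}$ words of length less than $2n$, independent of $F$ and $G$, such that at least one of the following holds.*

- *(a) $w\in W_1$.*
- *(b) $\mu(h)\ge2^{\eta n}D^{-2n}$.*
- *(c) $\ell>(2-\eta)n$, and there are at most $2\eta n$ thick levels, at most $\eta n$ loose letters, and at most $6\eta n$ irregular windows.*

The *core* of a window consists of its levels at distance at least $\kappa L+\kappa$ from both ends. For a regular left window $I$, put
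$$\omega(I)=\sum_{i\in\operatorname{core}(I),\ d_i\le\kappa}D^{-d_i}.$$
Let $\Pi$ be the product of $1+\omega(I)$ over these windows, and let $\Pi^{\rm rev}$ be the same quantity after reversal.

**Lemma 3 (Detours do not cancel).** *We have $\mu(h)\ge D^{-2n}\,\Pi\,\Pi^{\rm rev}$.*

The last lemma uses the fact that $h$ is a difference of two series of rank at most $n$. Informally, the second half of $w$ has to revisit the states explored by its first half.

**Lemma 4 (Return levels).** *Suppose that $\ell>(2-\eta)n$, and put $J=\ell-n$. There are $\rho_0,\dots,\rho_J\in[0,n-1]$ with the following properties.*

1. *Each value $i$ occurs at most $\dim(R_i/R_{i-1})$ times.*
2. *$\rho_{j-1}\le\rho_j+1$ for $1\le j\le J$.*
3. *Let $1\le t\le j\le J$, $i=\rho_j$ and $\lambda=\rho_j+t-\rho_{j-t}$. Suppose that $\lambda\le i\le n-t$ and that levels $i-\lambda,\dots,i$ and $\ell-j$ are thin. Then there is $k\in[i-\lambda,i]$ such that either*
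$$w_{\ell-j+1|\ell-j+t}=w_{k+1|k+t}, \tag{7}$$
*or $d_{k'}\le\lambda-(i-k)$ for some $k'\in[k,k+t-1]$.*

## 6 Proof of the main results

### Proof of Theorem 2

Throughout, $n$ is large compared with all other parameters. In view of Lemmas 1 and 2, it remains to treat case (c) of Lemma 2. In that case $(1-\eta)n<J<n$. By (2) and Lemma 4(1),
$$\#\{j:\rho_j\in S\}\le|S|+\eta n\qquad\text{for every set $S$ of levels.} \tag{8}$$

Call a level *interior* if it lies in a regular left window, at distance at least $2\kappa L$ from its ends. Every level within $\kappa$ of an interior level belongs to the core. At most $\eta n+K+6\eta nK+4\kappa Ln/K$ levels in $[0,n-1]$ are not interior.

Call $j$ *typical* if $\rho_j$ is interior and level $\ell-j$ is thin. By (8), the number of indices that are not typical is
$$O\bigl((\eta K+\kappa L/K)\,n\bigr), \tag{9}$$
with an absolute implied constant. Distinct typical indices have distinct values $\rho_j$.

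Given $t\le\kappa$, we consider the indices $j=t,2t,\dots,\lfloor J/t\rfloor t$. The *loss* at $j$ is $\lambda_j=\rho_j+t-\rho_{j-t}$. By Lemma 4(2) and telescoping,
$$\lambda_j\ge0,\qquad\sum_j\lambda_j\le2n. \tag{10}$$

Call $j$ a *copy* if (7) holds for some $k\in[\rho_j-\kappa,\rho_j]\cap[0,n-t]$. The right side of (7) lies within the first $n$ letters of $w$. The left sides lie after these letters and are disjoint for distinct $j$. Once the copies and their values of $k$ are specified, each copy therefore removes $t$ free letters from $w$.

**Arbitrary $D\ge2$.** Choose $t$ with $(9t(4t+2))^{1/t}\le2^{1/16}$, and put $\kappa=4t$, $K=L^2$, $\eta=L^{-3}$. Take $L$ so large that the conditions of §5 hold, $\eta<1/32$, and (9) is at most $n/(16t)$.

First count the words $w$ that arise, for any $F,G$, with at least $n/(8t)$ copies. Such a word is specified by:

- $\ell$ and $\rho_0$, with at most $2n^2$ choices;
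- the losses, with at most $\binom{2n+\lfloor J/t\rfloor}{\lfloor J/t\rfloor}\le(9t)^{n/t}$ choices by (10);
- for each $j$, either "not a copy" or the value of $\rho_j-k$, with at most $(4t+2)^{n/t}$ choices in all;
- at most $2n-n/8$ free letters.

These words form a set $W_2$ of size at most $2n^2\,2^{-n/16}D^{2n}$.

Now suppose that there are fewer than $n/(8t)$ copies. We consider at least $15n/(16t)$ indices, and by (10) at most $n/(2t)$ of them have loss greater than $\kappa$. Hence at least $n/(4t)$ indices are typical, are not copies, and have loss at most $\kappa$.

For each such $j$, Lemma 4(3) gives a level $k'$ with $d_{k'}\le\kappa$ in the core of the window containing $\rho_j$. So at least $n/(4tK)$ windows satisfy $\omega(I)\ge D^{-\kappa}$. By Lemma 3,
$$\mu(h)\ge D^{-2n}(1+D^{-\kappa})^{n/(4tK)}.$$
Lemma 1, applied to $W_0=W_1\cup W_2$, now gives some $\beta_D<D^2$.

**Large $D$.** Take
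$$t=1,\qquad\kappa=2,\qquad L=5,\qquad K=D,\qquad\eta=4/D^2 .$$
For large $D$, the conditions of §5 hold, $2^{-\eta}D^2\le D^2-2$, and (9) is $O(n/D)$. All implied constants below are absolute.

*Step 1: the copies almost determine the sequence $\rho$.* Read the sequence in the order $\rho_J,\dots,\rho_0$, so that it rises by at most one at each step. Call $j$ an *ascent* if $\lambda_j=0$. By Lemma 4(3), an ascent is a copy unless one of the levels $\rho_j,\rho_j+1,\ell-j$ is thick or letter $\rho_j+1$ is loose. By (8), only $O(\eta n)$ ascents are not copies.

Split the sequence into maximal runs in which each term exceeds the preceding term by one. For two consecutive runs, let $\alpha$ be the first term of the earlier run and $\alpha'$ the last term of the later run. Call their junction *standard* if $\alpha'=\alpha-1$. We claim that at most $6\eta n$ junctions are not standard.

By (2) and Lemma 4(1), at most $2\eta n$ terms have a repeated value, and at most $2\eta n$ values in $[0,n-1]$ are missing. Discard the at most $4\eta n$ junctions adjacent to a run containing a repeated value.

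At any remaining junction, the two runs are disjoint intervals. The later run starts no higher than the end of the earlier run, so $\alpha'<\alpha$. The predecessor of $\alpha$, if there is one, exceeds $\alpha$. No earlier term can be smaller than $\alpha$, since the sequence would then pass through $\alpha$ twice. In the same way, all terms after $\alpha'$ are smaller than $\alpha'$.

Thus all terms before the junction are at least $\alpha$, and all terms after it are at most $\alpha'$. If the junction is not standard, then $\alpha-1$ is a missing value, and the sequence jumps over it only at this junction. This proves the claim.

The sequence is determined by its length, its first term, its ascents, and the positions and losses of its nonstandard junctions. By (10), the nonstandard junctions, their losses, and the ascents that are not copies can be specified in
$$\exp\bigl(O(\eta n\log(1/\eta))\bigr)=\exp\bigl(O(nD^{-2}\log D)\bigr)$$
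ways.

*Step 2: few words have many copies.* Suppose that there are $\nu\ge36n/D$ copies. For each, record the value $\rho_j-k\in\{0,1,2\}$ and whether it is an ascent. By Step 1, the number of possible words $w$ is at most
$$2n^2\exp\bigl(O(nD^{-2}\log D)\bigr)\binom n\nu6^\nu D^{2n-\nu}.$$
Here $\binom n\nu6^\nu D^{-\nu}\le\bigl(18n/(\nu D)\bigr)^\nu\le2^{-36n/D}$. Let $W_2$ consist of all these words, for all such $\nu$, and their reversals. For large $D$ we obtain $|W_2|\le2^{-\eta n}D^{2n}$.

*Step 3: the other words have many detours.* Suppose that $w\notin W_2$. Then $n-O(n/D)$ indices are typical and are not copies. For such an index, Lemma 4(3) excludes $\lambda_j=0$, and Lemma 4(1) excludes $\lambda_j=1$. It follows from (10) that $n-O(n/D)$ of them have $\lambda_j=2$.

For each of these, put $i=\rho_j$. Lemma 4(3) gives $d_i\le2$, $d_{i-1}\le1$ or $d_{i-2}=0$. The last case is impossible in a regular window. Charge $i$ to level $i$ in the first case, and to level $i-1$ otherwise. A level with $d=2$ is charged at most once, and a level with $d=1$ at most twice.

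Let $k_I\le D$ be the number of these values $i$ in the window $I$. Since $D^{-1}\ge2D^{-2}$, we have $\omega(I)\ge k_ID^{-2}$. Consequently,
$$\log\Pi\ \ge\ \sum_I\frac{k_I}{D^2}\Bigl(1-\frac1D\Bigr)\ \ge\ \frac n{D^2}\bigl(1-O(1/D)\bigr).$$
The set $W_2$ is closed under reversal, so the same bound holds for $\Pi^{\rm rev}$. Lemma 3 gives
$$\mu(h)\ge\bigl(D^2-2+O(1/D)\bigr)^{-n}.$$
Apply Lemma 1 to $W_1\cup W_2$. The polynomial factors are absorbed by increasing the base by $1/D$. ∎

### Proof of Theorem 1: upper bounds

Let $W$ be given by Theorem 2. Every entry of (1) is a series of rank at most $n$, so $P(n)\le|W|$. Each $M^f(v)$ can be computed from at most $D+D^2(m+1)$ experiments with zero or impulse inputs. Hence $E(n)=O(|W|)$.

Procedure 1 has duration $T=O(n^3|W|)$, so it remains to prove that it is correct. After padding with zeros, a pair of systems with zero initial states is a point $\theta\in\mathbb R^r$. Let $\Theta$ be the set of pairs with different input-output maps. It is semialgebraic, because membership is decided by the parameters indexed by $W$.

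Along $z^{r+1}$, the difference of the two output sequences is $\Delta(\theta)u$, where $u\in\mathbb R^{mT}$ collects the inputs. The matrix $\Delta(\theta)$ is block lower triangular, with one diagonal block for each copy of $z$. Each diagonal block contains the difference between the matrices $C_qA_vB_{q_0}$ of the two systems, for all $v\in W$ and $q_0,q\in Q$. For $\theta\in\Theta$ these blocks are nonzero, so $\operatorname{rank}\Delta(\theta)\ge r+1$.

The semialgebraic set $\{(\theta,u):\theta\in\Theta,\ \Delta(\theta)u=0\}$ therefore has dimension at most $r+mT-(r+1)<mT$. Its projection to the $u$-space has measure zero. Every $u$ outside this projection distinguishes all pairs in $\Theta$. ∎

### Proof of Theorem 1: lower bounds

Consider directed graphs with arcs labelled by $Q$, each having a *source*, a *sink*, and a *top* vertex distinct from both. A *witness* is the label of a walk from the source to the sink through the top.

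**Lemma 5.** *Let $\sigma$ be a nonempty unbordered word. Let $\mathcal G$ be a family of such graphs, each having at most $n-2|\sigma|$ vertices, at least one witness, and no walk labelled $\sigma$. If every word is a witness for at most $s$ members, then $P(n),E(n),T(n)\ge|\mathcal G|/s$.*

*Proof.* Given a member of $\mathcal G$, attach a path labelled $\sigma$ from a new vertex "in" to the source, and another from the sink to a new vertex "out". Let $(A_q)_{ji}$ count the arcs $i\to j$ labelled $q$, and put $C_q=e_1e_{\rm out}^T$. Form a second system by deleting the top. The values of $C_qA_ve_{\rm in}$ in the two systems differ exactly when $v=\sigma v'\sigma$ for a witness $v'$. Occurrences of $\sigma$ cannot overlap, so such a word $v$ contains exactly two of them.

Take $x_0=e_{\rm in}$ and $B_q=0$. A Markov parameter distinguishes the pair only if it is indexed by such a word $v$. An experiment does so only if its switching sequence begins with such a word. In both cases $v'$ is the word between the first two occurrences of $\sigma$. Each parameter or experiment thus serves at most $s$ members.

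For $T(n)$, take $x_0=0$ and $B_q=e_{\rm in}e_1^T$. Whatever the continuous input, the outputs can differ only if a witness appears between two consecutive occurrences of $\sigma$. A switching sequence of length $T$ has at most $T$ such gaps. ∎

**Large $D$.** Put $k=n-7$. Consider the graph on $[0,k]$ in which *edge* $i$ consists of an arc $i-1\to i$ labelled $a_i$ and an arc $i\to i-1$ labelled $b_i$. The source and sink are $0$, and the top is $k$. Call the labelling *admissible* if none of the following occurs at any vertex $i$.

- (F1) The walks $i\to i+1\to i+2$ and $i\to i-1\to i$ have the same label.
- (F2) A three-step walk beginning $i\to i+1$ and a three-step walk beginning $i\to i-1\to i-2$ have the same label.
- (F3) One of (F1), (F2) occurs after the sequences $a$ and $b$ are exchanged.
- (F4) A walk from $i$ has label $\sigma=123$.

Choose the labels independently and uniformly. Event (F1) says that $a_{i+1}=b_i$ and $a_{i+2}=a_i$, so it has probability at most $D^{-2}$. Event (F2) involves at most eight pairs of walks. Each pair agrees with probability $D^{-3}$, because the first arcs are distinct and the last two arcs of the second walk are distinct and do not occur in the first. Event (F4) has probability at most $8D^{-3}$.

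The bad event at $i$ therefore has probability at most $2D^{-2}+24D^{-3}$. It depends only on edges $i-2,\dots,i+3$, and so shares variables with at most ten other bad events. The Lovász local lemma [16] states that if each of $k+1$ such events has probability at most $\xi(1-\xi)^{10}$, then all are avoided with probability at least $(1-\xi)^{k+1}$. For large $D$ we may take $\xi=2D^{-2}+25D^{-3}$. The number of admissible labellings is then at least
$$(1-\xi)\,(D^2-2-25/D)^k .$$

We claim that two admissible labellings with a common witness agree on edges $1,\dots,k-1$. Suppose that they agree on edges $1,\dots,r$, where $r+1<k$, but differ in $a_{r+1}$. Follow the two witnessing walks from a moment when both are at a vertex $i\le r$.

If they move in the same direction, they remain together in $[0,r]$. Otherwise one moves up to $i+1\ge2$, so at least two more steps remain, and the other moves down to $i-1$. If the lower walk continued to $i-2$, its three steps would use only the common edges. This would give (F2) in the labelling of the upper walk. So the lower walk returns to $i$, and the absence of (F1) forces the upper walk to return to $i$ as well.

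Starting from vertex $0$, it follows that neither walk goes above $r+1$. This is a contradiction, since both visit $k$. Reading the witness backwards and using (F3) shows that $b_{r+1}$ agrees too. The claim follows by induction, and Lemma 5 with $s=D^2$ gives $\underline\gamma\ge D^2-2-25/D$.

**Arbitrary $D\ge2$.** The shortest border of a word is itself unbordered and occupies at most half of the word. In each length, the proportion of bordered words is therefore at most
$$D^{-1}+\sum_{j\ge2}(1-D^{-1})D^{-j}=D^{-1}+D^{-2}\le3/4 .$$
Let $Z$ be the set of unbordered words with lengths in $[2,4D+2]$. Then $\sum_{z\in Z}D^{-|z|-1}\ge(4D+1)/(4D)>1$. Hence there is $\gamma>D$ with $\sum_{z\in Z}\gamma^{-|z|-1}=1$.

For a list $z_1,\dots,z_k\in Z$, take disjoint directed paths, called *blocks*, with these labels. Join the end of block $r$ to the start of block $r+1$, and the end of block $r+1$ to the start of block $r$. Label both arcs $1$ if $r$ is odd and $2$ if $r$ is even. The source and sink are the start and end of block $1$, and the top is the start of block $k$. Every block contains two different letters, so no walk has label $\sigma=1^{8D+5}2$.

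At each vertex the outgoing labels are distinct, and so are the incoming labels. Suppose that two lists have a common witness, agree in their first $r\ge0$ entries, and both have a further entry. The two walks then coincide until they first enter block $r+1$, and again after they last leave it. The factor read between these moments has the next entry of each list as both a prefix and a suffix. These two entries are unbordered, so they are equal. By induction, distinct lists with the same number of vertices have no common witness.

Finally, draw blocks independently, choosing $z$ with probability $\gamma^{-|z|-1}$. The cumulative number of vertices must take one of the $4D+3$ consecutive values ending at $n-2|\sigma|$. Some such value $n'$ is taken with probability at least $1/(4D+3)$. Each list with $n'$ vertices has probability $\gamma^{-n'}$, so there are at least $\gamma^{n'}/(4D+3)$ such lists. For large $n$, Lemma 5 applies with $s=1$ and gives $\underline\gamma\ge\gamma>D$. ∎

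**Remark 2.** Multiplying every $A_q$ in Lemma 5 by a small positive number does not affect the proof. The lower bounds therefore also hold for systems that are exponentially stable under arbitrary switching.

## 7 Conclusions

With exact data and inputs fixed in advance, the Hankel-matrix of [1] can be replaced by an exponentially smaller set of Markov parameters for every $D\ge2$, provided that longer words are allowed. For large $D$, the base $D^2$ can be lowered by $2+O(1/D)$ and by no more. The same limit applies to a single experiment from the zero state.

We have not proved that $\underline\gamma=\overline\gamma$ for fixed $D$. An explicit choice of the separating sets, and an efficient realization algorithm based on them, also remain open.

## Appendix A. Technical proofs

**Proof of Lemma 1.** By [10], $N$ polynomials of degree at most $d$ in $r$ variables over a field have at most $\binom{Nd+r}{r}$ patterns of zero and nonzero values. The values $h(v)$ with $|v|\le3n$ are at most $D^{3n+1}$ polynomials, of degree at most $3n+2$, in the $2(Dn^2+2n)$ entries of two representations. Hence they have $\exp(O(n^3))$ patterns.

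Draw a length uniformly from $[0,3n]$, and then a uniform word of that length. The series $h$ is nonzero on this word with probability $\mu(h)/(3n+1)$. By the union bound, $O(n^4/\mu_0)$ independent draws meet every pattern with $\mu(h)\ge\mu_0$, with positive probability. ∎

**Proof of Lemma 2.** Let $W_1$ contain all words of length at most $(2-\eta)n$, and all words of length less than $2n$ with at least $\eta n$ repetitive windows. There are at most $2\cdot2^{-\eta n}D^{2n}$ words of the first kind.

A uniform word of a given length less than $2n$ has at most $2n/K$ windows. They are repetitive independently, each with probability at most $K\kappa D^{\kappa-L}$. Put $k=\lceil\eta n\rceil$. Using $\binom Nk\le(3N/k)^k$ and (6), the probability of at least $k$ repetitive windows is at most
$$(6\kappa D^{\kappa-L}/\eta)^k\le2^{-\eta n}.$$
Summing over the lengths gives the bound on $|W_1|$.

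For each loose letter, fix a replacement that keeps $h$ nonzero. Any subset of these replacements also keeps $h$ nonzero. This follows by induction, applying (3) at the level just before the last replaced letter. So (b) holds if at least $\eta n$ letters are loose.

If (a) and (b) both fail, then $\ell>(2-\eta)n$, and (2) with its analogue for the spaces $O_j$ gives at most $2\eta n$ thick levels. Each level lies in at most two windows. Hence at most $4\eta n+\eta n+\eta n$ windows are irregular. ∎

**Proof of Lemma 3.** Let $[s,s']$ be a regular left window. For each core level $i$ with $d=d_i\le\kappa$, fix $q\ne w_{i+1}$ such that $A_qx_i\in R_{i+1-d}\setminus R_{i-d}$. Define the *detour*
$$z=w_{s+1|i}\ q\ w_{i+2-d|s'} .$$
It has length $K+d$, and it shares its first and last $\kappa L$ letters with the word of the window. Since level $i+1-d$ is thin,
$$c_{s'}A_zx_s=c_{i+1-d}A_qx_i\ne0. \tag{11}$$

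We claim that, despite its extra length, $z$ satisfies
$$A_zR_s\subseteq R_{s'},\qquad O_{\ell-s'}A_z\subseteq O_{\ell-s}. \tag{12}$$
Let $[k,k+L]\subseteq[s,s']$ and $1\le\delta\le\kappa$. The window is not repetitive, so $w_{k+r}\ne w_{k+r+\delta}$ for some $r\in[1,L-\delta]$. Apply the letters of $w_{k+1|k+L}$ successively to $R_{k+\delta}$. Each raises the index by at most one, and by (4) the $r$th letter does not raise it. Therefore
$$A_{w_{k+1|k+L}}R_{k+\delta}\subseteq R_{k+L+\delta-1}.$$
The part of $z$ before its last $\kappa L$ letters maps $R_s$ into $R_{s'-\kappa L+\kappa}$. Applying the last inclusion with $\delta=\kappa,\dots,1$ proves the first half of (12). This argument used only the length of $z$ and its last $\kappa L$ letters, so reversal proves the second half.

Define detours in right windows by reversal. They too satisfy $c_{s'}A_zx_s\neq0$ and (12).

Now select at most one detour in each regular window, and substitute the selected detours into $w$. We show by induction on their number that $h$ is nonzero on the result. Write it as $u\,z\,w_{s'+1|\ell}$, where $z$ is the last detour and $[s,s']$ is its window. By (12), $A_ux_0\in R_s$ and $c_{s'}A_z\in O_{\ell-s}$. Hence (3) gives
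$$h(w)\,h(u\,z\,w_{s'+1|\ell})=(c_{s'}A_zx_s)\;h(u\,w_{s+1|\ell}),$$
which is nonzero by (11) and the induction hypothesis.

Different selections give different words. If two selections differ in a left window, consider the first such window and the smallest level $i$ at which either has a detour in it. After a common prefix, one word continues with $q\ne w_{i+1}$ and the other with $w_{i+1}$. If the selections differ only in right windows, read from the right instead.

All these words have length at most $2n+2n\kappa/K\le3n$. Summing $D^{-|v|}$ over them gives $D^{-\ell}\,\Pi\,\Pi^{\rm rev}$. ∎

**Proof of Lemma 4.** Let $R_i^F$ be the projection of $R_i$ to $V_F$, and let $O_j^F$ be the restriction of $O_j$ to $V_F$. The *delay* of $y\in V_F$ is the least length of a word $v$ with $cA_vy\ne0$.

Every $j\in[0,J]$ is the delay of some vector. Otherwise $O_{j-1}^F=O_j^F$, and these spaces remain constant from then on. Since $\dim V_G\le n$, this gives $\dim O_\ell\le\dim O_{j-1}+n$. But the spaces $O_{j-1},\dots,O_\ell$ increase strictly, so $\dim O_\ell-\dim O_{j-1}\ge\ell-j+1>n$, a contradiction.

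Let $\rho_j$ be the least $i$ such that $R_i^F$ contains a vector of delay $j$, and choose such a vector $y_j$. Since $R_{n-1}^F=V_F$, we have $\rho_j\le n-1$.

*Part 1.* A nontrivial combination of the vectors $y_j$ has delay equal to the least index that occurs in it. By minimality of $\rho_j$, the vectors with $\rho_j=i$ are therefore independent modulo $R_{i-1}^F$. The space $R_i^F/R_{i-1}^F$ is a quotient of $R_i/R_{i-1}$, which gives the bound.

*Part 2.* Let $q$ be the first letter of a word $v$ of length $j$ with $cA_vy_j\ne0$. Then $A_qy_j$ has delay $j-1$ and belongs to $R^F_{\rho_j+1}$.

*Part 3.* Put $u=w_{\ell-j+1|\ell-j+t}$. Since level $\ell-j$ is thin, $O_j=O_{j-1}+\mathbb Rc_{\ell-j}$, and so $c_{\ell-j}y_j\ne0$. It follows that $A_uy_j$ has delay $j-t$. Hence it does not belong to $R^F_{\rho_{j-t}-1}=R^F_{i+t-\lambda-1}$, and therefore $A_uR_i\not\subseteq R_{i+t-\lambda-1}$.

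By thinness, $R_i=R_{i-\lambda-1}+\operatorname{Span}\{x_{i-\lambda},\dots,x_i\}$. So there is $k\in[i-\lambda,i]$ with
$$A_ux_k\notin R_{i+t-\lambda-1}.$$
If $u\ne w_{k+1|k+t}$, let $w_{k'+1}$ be the first letter of the latter word at which they disagree. Then $k'\in[k,k+t-1]$, and (5) gives $A_ux_k\in R_{k+t-d_{k'}}$. Thus $k+t-d_{k'}\ge i+t-\lambda$, which is the required inequality. ∎

## References

1. M. Petreczky, L. Bako, J. H. van Schuppen. Realization theory of discrete-time linear switched systems. arXiv:1103.1343, 2011.
2. M. Petreczky, L. Bako. On the notion of persistence of excitation for linear switched systems. arXiv:1103.1349, 2011.
3. A. Shakouri, H. J. van Waarde, M. K. Camlibel. A new perspective on Willems' fundamental lemma: universality of persistently exciting inputs. arXiv:2503.12489, 2025.
4. E. F. Moore. Gedanken-experiments on sequential machines. In *Automata Studies*, Princeton University Press, 1956.
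5. B. A. Trakhtenbrot, Ya. M. Barzdin. *Finite Automata: Behavior and Synthesis*. North-Holland, 1973.
6. M. P. Vasilevskii. Failure diagnosis of automata. *Cybernetics* 9, 1973.
7. A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, S. Varricchio. Learning functions represented as multiplicity automata. *J. ACM* 47, 2000.
8. M. A. Forbes, A. Shpilka. Quasipolynomial-time identity testing of non-commutative and read-once oblivious algebraic branching programs. *FOCS*, 2013.
9. J. Heintz, C.-P. Schnorr. Testing polynomials which are easy to compute. *STOC*, 1980.
10. L. Rónyai, L. Babai, M. K. Ganapathy. On the number of zero-patterns of a sequence of polynomials. *J. Amer. Math. Soc.* 14, 2001.
11. E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12, 2002.
12. J. A. Aslam, R. L. Rivest. Inferring graphs from walks. *COLT*, 1990.
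13. I. Pratt-Hartmann. Walking on words. *CPM*, 2024.
14. P. T. Nielsen. A note on bifix-free sequences. *IEEE Trans. Inform. Theory* 19, 1973.
15. J. Berstel, C. Reutenauer. *Noncommutative Rational Series with Applications*. Cambridge University Press, 2011.
16. N. Alon, J. H. Spencer. *The Probabilistic Method*, 4th edition, Chapter 5. Wiley, 2016.
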